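# Exact limits to ultra high dimensional variable ranking in the presence of heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle and Hall (2012) showed that exponentially many heavy-tailed features can be ranked according to the correlations of boundedly transformed data. We determine exactly how finely features can be ranked, and we do so for the correlations of the original data. The squares of the standardised features need only be uniformly integrable, and the response can have any distribution with finite variance. For each response distribution we construct a transformation method and prove a lower bound, valid for all methods, with the same leading constant. Ignorance of that distribution costs at most a factor of two, and in standard cases costs nothing. For sufficiently heavy, regularly varying tails the boundary has a closed form. It lies strictly beyond anything that can be obtained by treating each feature optimally and applying Bonferroni's inequality. We also find the best possible constant in the theorem of Delaigle and Hall.

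**Keywords:** Bonferroni inequality; correlation; feature selection; heavy tail; minimax bound; phase transition; variable screening.

**Short title.** Limits to variable ranking.

## 1 Introduction

A genomic study may record millions of features on a few hundred individuals, and its analysis usually starts by ordering the features according to their association with a single response. Both features and response can have heavy tails. Among so many features, some will then appear important only because a few of their extreme values coincide with extreme values of the response. It is natural to ask how large the dimension, $p$, can be in relation to the sample size, $n$, before these coincidences defeat every method of ranking.

Delaigle and Hall (2012) proved that a bounded transformation of the data allows $p$ to be exponentially large. Their theorem leaves three matters open. It ranks the correlations of the transformed variables, which need not be in the same order as those of the original ones. The constant in its exponent is unspecified, so that $p$ is determined only up to a power. Finally, it does not say whether another method could do better.

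In this paper we resolve these matters. We identify a quantity $D_n$, depending on $(\log p)/n$, on a tail bound for the features and on the distribution of the response. Small correlations that differ by more than $2D_n$ can be ordered correctly, whereas no method can reliably order those that differ by less. The boundary is attained by applying the inverse hyperbolic sine to products of the features and a shrunken response.

The answer is not the one suggested by the theory of optimal robust estimation. That theory gives the smallest probability of misjudging one feature, and the usual next step is to multiply it by $p$. However, all features are compared with the same responses, and under heavy tails their errors tend to occur together. We show that ranking remains possible in dimensions where the sum of the individual error probabilities diverges for every method.

Section 2 describes earlier work and the method. Section 3 gives the main results, and section 4 evaluates the boundary in examples. Proofs are in section 5.

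## 2 Transformation methods

### 2.1 Ranking by correlation

The data are pairs $(X_i,Y_i)$, $1\le i\le n$, with features $X_i=(X_{i1},\ldots,X_{ip})$ and scalar responses $Y_i$. Write $\mu_j$ and $\sigma_j^2$ for the mean and variance of $X_{1j}$, and $F_n$ and $\sigma_Y^2$ for the distribution and variance of $Y_1$. Put
$$\tilde X_j=(X_{1j}-\mu_j)/\sigma_j,\qquad \tilde Y=(Y_1-EY_1)/\sigma_Y,\qquad \rho_j=E(\tilde X_j\tilde Y).$$
Given constants $0\le c_1<c_2$ and a positive sequence $\delta_n$, let
$$\mathcal J_1=\{j:|\rho_j|\le c_1\delta_n\},\qquad \mathcal J_2=\{j:|\rho_j|\ge c_2\delta_n\}.\tag{2.1}$$
We say that a ranking *succeeds* if it places every member of $\mathcal J_2$ ahead of every member of $\mathcal J_1$.

Fan and Lv (2008) studied ranking by sample correlations under light tails. Delaigle and Hall (2012) used instead the sample version $\widehat\omega_j$ of $\omega_j=\mathrm{corr}\{\Psi(X_{1j}),\Psi(Y_1)\}$, where $\Psi$ is bounded and monotone. Their Theorem 3.1 assumes that the transformed variables have variances bounded away from zero, that $\delta_n\to0$ and $n\delta_n^2\to\infty$, and that $p=O\{\exp(Cn\delta_n^2)\}$ for a sufficiently small $C$. It concludes that the ranking succeeds with probability tending to 1, with $\omega_j$ replacing $\rho_j$ in (2.1).

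Much later work also obtains robustness by changing the measure of association; see Li *et al.* (2012), Ma, Ke and Ren (2022) and Rezapour and Maroufy (2026). Dedecker, Taupin and Tocquet (2025) retain ordinary correlation and, assuming six or more moments, control the expected proportion of false positives. These results give sufficient conditions. Sharp selection boundaries are known in sequence models; see Butucea *et al.* (2018) and Gao and Stoev (2020).

Another approach is to estimate each correlation robustly and use Bonferroni's inequality. Convergence rates under moment conditions then follow from the results of Devroye *et al.* (2016), Avella-Medina *et al.* (2018) and Ke *et al.* (2019). For a single mean, sharp constants were obtained by Catoni (2012) and Lee and Valiant (2022) when the variance is finite. The work closest to ours is that of van Parys and Zwart (2026). For a single mean in a general symmetric moment class they showed that the best error exponent is a two-point Hellinger exponent, and they constructed an optimal estimator by Lagrangian duality. We shall see that the Hellinger exponent does not give the boundary for ranking.

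### 2.2 Tail bounds and resolution

We describe the tails of the features by a fixed function $\varphi$ with these properties:

> $\varphi:[0,\infty)\to[0,\infty]$ is convex, nondecreasing and lower semicontinuous; $\varphi(s)/s\to\infty$ as $s\to\infty$; and $\varphi(s_0)<1$ for some $s_0>1$.  (2.2)

A random variable $S\ge0$ is *admissible* if $E(S)=1$ and $E\{\varphi(S)\}\le1$. We shall ask that each $\tilde X_j^2$ be admissible. For example, if $a>2$ and $A>1$, the choice
$$\varphi(s)=s^{a/2}/A^a\tag{2.3}$$
expresses the condition $\|\tilde X_j\|_a\le A$. When $a=\infty$ we read (2.3) as $\varphi=0$ on $[0,A^2]$ and $\varphi=\infty$ elsewhere.

Let $\ell(x)=-\frac12\log(1-x)$. For a square-integrable variable $Z$ and for $\epsilon,u>0$, define
$$D(Z,\epsilon)=\sup\Big[E\{|Z|(SM)^{1/2}\}:\ S\text{ admissible},\ 0\le M<1,\ E\{\ell(M)\}\le\epsilon\Big],\tag{2.4}$$
$$R(Z,u)=\sup\Big[E\{|Z|\,S^{1/2}I(\mathcal E)\}:\ S\text{ admissible},\ P(\mathcal E)\le u\Big].\tag{2.5}$$
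The suprema are over all joint distributions in which $Z$ has its given law. By Jensen's inequality, $S$ and $M$ in (2.4) can be taken to be functions of $|Z|$.

To interpret (2.4), think of $S^{1/2}$ as the size of a feature and of $M^{1/2}$ as the bias of its sign towards the sign of the response. Then $\ell(M)$ is the Kullback–Leibler divergence of a fair sign from the biased one. Thus $D$ is the largest covariance that can be produced at a given information cost. The quantity $R$ is the largest contribution that an event of probability $u$ can make to a covariance.

### 2.3 Data transformation

Let $L\ge\log p$; ordinarily $L=\log p$. Suppose that we have $m$ observations of approximately standardised features $W_{ij}$ and of a centred response $Z_i$. Suppose too that we have the distribution of a square-integrable "working" variable $Z^*\ge0$, which stands in for $|Z_1|$. These ingredients are specified in section 2.4. Put
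$$g_0(x)=\Big\{\tfrac12+\tfrac12(1+4x)^{1/2}\Big\}^{1/2},\qquad \Gamma(x)=g_0(x)^2-1-\log g_0(x).$$
For $t,\alpha>0$ and real $\beta$, define
$$H(z)=\max_{s\ge0}\Big[t\,\Gamma(sz^2/t^2)-\beta(s-1)-\alpha\{\varphi(s)-1\}\Big],\qquad \Lambda=t\epsilon+E\{H(Z^*)\}.\tag{2.6}$$
Lemma 5.1 shows that $\Lambda$ is a convex function of $(t,\alpha,\beta)$ with infimum $D(Z^*,\epsilon)$.

Take $\epsilon=L/m$, and choose $(t,\alpha,\beta)$ so that $\Lambda\le(1+n^{-1})D(Z^*,\epsilon)$, for example as the first such triple in a list of the rational ones. Let $s(z)$ be the maximiser in (2.6), which is unique for $z>0$. Set $g(z)=g_0\{s(z)z^2/t^2\}$, with $g(0)=1$. We rank the features in decreasing order of $|\widehat\theta_j|$, where
$$\widehat\theta_j=\frac tm\sum_{i=1}^m\operatorname{arsinh}\Big\{\frac{W_{ij}\,Z_i}{t\,g(|Z_i|)}\Big\}.\tag{2.7}$$
If $Z^*\equiv0$ we put $\widehat\theta_j=0$ and $\Lambda=0$.

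The statistic $\widehat\theta_j$ estimates $\sigma_Y\rho_j$. It requires a single three-parameter convex minimisation, shared by all features, and does not involve $c_1$, $c_2$ or $\delta_n$.

**Remark 1.** Influence functions of logarithmic growth are due to Catoni (2012). Constructing an estimator from the dual of a lower bound is an idea found in Donoho and Liu (1991), Juditsky and Nemirovski (2009) and van Parys and Zwart (2026). The additional ingredient in (2.7) is the divisor $g$, which exploits the shared response. The benefit of treating a shared variable separately before adding error probabilities is familiar in coding theory (Gallager, 1965).

### 2.4 Empirical location, scale and working distribution

Put $N=\lceil nL^{-1/3}+(nL)^{1/2}\rceil$ and $m=n-2N$. Use the first $m$ observations in (2.7), and divide the others into two pilot samples of size $N$. Under our assumptions $N=o(n)$.

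From the first pilot sample form $\lceil L\rceil$ disjoint blocks of size $\lfloor N/\lceil L\rceil\rfloor$. Following the median-of-means device of Nemirovsky and Yudin (1983), let $\widehat\mu_j$ and $\widehat\sigma_j^2$ be the medians of the block means and of the block variances of the $j$th feature. Put $W_{ij}=(X_{ij}-\widehat\mu_j)/\widehat\sigma_j$, or $W_{ij}=0$ if $\widehat\sigma_j=0$.

*If $F_n$ is known*, take $Z_i=Y_i-EY_1$, and let $Z^*$ have the distribution of $|Z_1|$.

*If $F_n$ is unknown*, let $\bar Y_0$ be the mean response in the first pilot sample. Let $y_1\ge\cdots\ge y_N$ be the ordered values of $|Y_i-\bar Y_0|$ in the second, and put $k=\lceil L^{1/3}\rceil$. Take
$$Z_i=\max\{-y_k,\min(Y_i-\bar Y_0,\,y_k)\},\qquad Z^*=y_{i(V)},\qquad i(v)=\max\Big\{k,\Big\lfloor\frac{Nv}{1+k^{-1/3}}\Big\rfloor\Big\}.\tag{2.8}$$
Here $V$ is uniform on $(0,1)$, and the expectation in (2.6) is over $V$ alone.

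## 3 Theoretical properties

Section 3.1 describes what the method achieves, and section 3.2 shows that no method achieves more. Section 3.3 gives the limit to arguments that treat the features one at a time. In section 3.4 we return to bounded transformations.

### 3.1 Performance of the transformation method

We make three assumptions:

> the pairs $(X_i,Y_i)$ are independent and identically distributed, with a law that may depend on $n$, and all components have finite, nonzero variances;  (3.1)

> each $\tilde X_j^2$ is admissible, for a fixed $\varphi$ satisfying (2.2);  (3.2)

> $L=L_n\to\infty$ and $L=o(n)$.  (3.3)

The dependence among the features, and their relationship to the response, are arbitrary. Define
$$D_n=D(\tilde Y,L/n),\qquad R_n=R(\tilde Y,L^{3/4}/n).$$
Put $\Delta_n=D_n$ for the version of the method in which $F_n$ is known, and $\Delta_n=D_n+R_n$ for the version in which it is unknown.

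**Theorem 3.1.** *Assume (3.1)–(3.3) and $p\le e^L$. Then for each $\eta>0$, with probability tending to 1,*
$$|\widehat\theta_j/\sigma_Y-\rho_j|\le(1+\eta)\Delta_n+\eta|\rho_j|\quad\text{for all }1\le j\le p.\tag{3.4}$$
*Consequently the ranking by $|\widehat\theta_j|$ succeeds with probability tending to 1 whenever*
$$\liminf_{n\to\infty}\,(c_2-c_1)\,\delta_n/\Delta_n>2.\tag{3.5}$$
*Moreover, $R_n\le\{1+o(1)\}D_n$ for every sequence $F_n$.*

The theorem applies to every sequence of distributions satisfying its conditions, so the convergence is uniform over them. In section 4 we show that $R_n=o(D_n)$ in standard cases, including regularly varying responses. Nothing is then lost by not knowing $F_n$.

**Remark 2.** By the de la Vallée Poussin criterion, (3.2) holds for some $\varphi$ if and only if the variables $\tilde X_j^2$ are uniformly integrable in $j$ and $n$. Some such condition is unavoidable. An independent outlier of probability $n^{-2}$ is unlikely to be observed, yet if it is large enough it makes the correlation of a feature arbitrarily small.

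**Remark 3.** The theorem can be applied to transformed data, in which case $\rho_j$ becomes $\omega_j$ and the raw data need have no moments. The assumptions of Delaigle and Hall (2012) imply (3.2) for the transformed data, with $a=\infty$ in (2.3). Thus their setting is a special case of ours.

### 3.2 Failure of all methods beyond the boundary

By a *ranking method* we mean any rule, possibly randomised, that produces a permutation of $1,\ldots,p$ from the data. It may treat the features jointly, and may use knowledge of $F_n$, $\varphi$, $c_1$, $c_2$ and $\delta_n$. We assume that
$$\delta_n=o(E|\tilde Y|).\tag{3.6}$$
If the law of $\tilde Y$ is fixed, this says only that $\delta_n\to0$.

**Theorem 3.2.** *Let $\varphi$ satisfy (2.2), and let $F_n$ be any distributions with finite, nonzero variances. Assume (3.3), (3.6) and $p\ge e^L$.*

(i) *If $\limsup(c_2-c_1)\delta_n/D_n<2$, then for every ranking method there are distributions satisfying (3.1) and (3.2), with response distribution $F_n$, under which the probability of success tends to 0.*

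(ii) *If $\limsup(c_2-c_1)\delta_n/D_n<1$, these distributions can be chosen so that $\mathcal J_2$ contains just one index and $\mathcal J_1$ contains all the others.*

Theorems 3.1 and 3.2(i) show that the boundary for ranking is
$$(c_2-c_1)\,\delta_n\sim2\,D\big(\tilde Y,\ n^{-1}\log p\big).\tag{3.7}$$
This holds for each response distribution separately, and not merely for the worst member of a class.

**Remark 4.** Like Delaigle and Hall, we do not restrict the sizes of $\mathcal J_1$ and $\mathcal J_2$. Part (ii) shows that a sparsity assumption could reduce the gap in (3.7) by at most a factor of two; we do not determine the exact constant under sparsity. Likewise, if $F_n$ is unknown and $R_n\ne o(D_n)$, our upper and lower bounds can differ by a factor of up to two. The tail bound $\varphi$ is taken as given throughout.

### 3.3 Failure of feature-by-feature error bounds

Let $D_n^\circ$ be defined in the same way as $D_n$, but with $\ell$ replaced by the Hellinger cost $\ell^\circ(x)=1-(1-x)^{1/2}$. Since $\ell^\circ\le\ell$, we have $D_n^\circ\ge D_n$.

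**Theorem 3.3.** *Let $\varphi$ and $F_n$ be as in Theorem 3.2. Assume (3.3), (3.6) and $\limsup(c_2-c_1)\delta_n/D_n^\circ<2$. Then there is $\eta>0$ such that, for all large $n$, every test of $|\rho_j|\le c_1\delta_n$ against $|\rho_j|\ge c_2\delta_n$ based on $(X_{ij},Y_i)$, $1\le i\le n$, errs with probability at least $e^{-(1-\eta)L}$ under some distribution satisfying (3.1) and (3.2) with response distribution $F_n$.*

Hence, when $L=\log p$ and the gap is below $2D_n^\circ$, the sum of the $p$ worst-case error probabilities diverges, whichever estimator of correlation is used. Theorem 4.2 shows that under heavy tails $D_n^\circ/D_n$ has a limit greater than 1. For gaps between $2D_n$ and $2D_n^\circ$ the method at (2.7) therefore succeeds, although no feature-by-feature guarantee combined with Bonferroni's inequality reaches that range.

### 3.4 The best constant for bounded transformations

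The next theorem concerns the statistic $\widehat\omega_j$ itself.

**Theorem 3.4.** *Let $\Psi$ be bounded and monotone, put $w=\sup\Psi-\inf\Psi$, and fix $0<v_0<w^2/4$. Consider independent and identically distributed pairs for which $\Psi(Y_1)$ and all the $\Psi(X_{1j})$ have variance at least $v_0$. Suppose that $\delta_n\to0$ and $n\delta_n^2\to\infty$, replace $\rho_j$ by $\omega_j$ in (2.1), and put*
$$C^*=\frac{v_0\,(c_2-c_1)^2}{2w^2}.$$

(i) *If $\limsup(\log p)/(n\delta_n^2)<C^*$, the ranking by $|\widehat\omega_j|$ succeeds with probability tending to 1.*

(ii) *If $\Psi$ is continuous and $\liminf(\log p)/(n\delta_n^2)>C^*$, then for every ranking method there are distributions of this type under which the probability of success tends to 0.*

## 4 Illustrations

In this section $d_n=(c_2-c_1)\delta_n$ denotes the gap to be resolved, and $\epsilon_n=L/n$. When we quote a critical value of $\log p$, we suppose that $d_n\to0$ and that the critical value diverges.

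### 4.1 Moment conditions

Take $\varphi$ as in (2.3) with $2<a\le\infty$. Suppose that $\|\tilde Y\|_b\le A_Y$ for some $2\le b\le\infty$, and put
$$\gamma=1-a^{-1}-b^{-1}.$$
Hölder's inequality and the bound $M\le2\ell(M)$ give
$$D_n\le AA_Y(2\epsilon_n)^{\min(\gamma,1/2)},\qquad R_n\le AA_Y(L^{-1/4}\epsilon_n)^{\gamma}.$$
Thus, if $a^{-1}+b^{-1}\le\frac12$, the method with $F_n$ unknown succeeds whenever
$$\log p\le(1-\eta)\,nd_n^2/(8A^2A_Y^2)$$
for some $\eta>0$. The exponential growth found by Delaigle and Hall is therefore available for the untransformed correlations under four moments. It is also available for bounded standardised features and any response with finite variance. The exact constant is given by the next result.

**Theorem 4.1.** *Assume (2.2) and (3.3). Suppose that the law of $\tilde Y$ is fixed and that $\varsigma^2=\sup\{E(S\tilde Y^2):S\text{ admissible}\}$ is finite. Then $R_n=o(D_n)$ and $D_n\sim\varsigma(2\epsilon_n)^{1/2}$.*

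The critical dimension here has the familiar Gaussian form, $\log p\sim nd_n^2/(8\varsigma^2)$.

### 4.2 Regularly varying responses

Heavier tails lead to a different boundary. Let $q$ be the nonincreasing function on $(0,1)$ for which $q(V)$ has the law of $|\tilde Y|$, and let $B$ denote the beta function.

**Theorem 4.2.** *Assume (3.3), and (2.3) with $2<a<\infty$. Suppose that the law of $\tilde Y$ is fixed and that $q$ is regularly varying at zero with index $-1/b$, where $b>2$ and $\gamma=1-a^{-1}-b^{-1}<\frac12$. Then $R_n=o(D_n)$, and*
$$D_n\sim\kappa_1(A^a-1)^{1/a}\,\epsilon_n^{1-1/a}q(\epsilon_n),\qquad D_n^\circ/D_n\to\kappa_{1/2}/\kappa_1>1,$$
*where*
$$\kappa_\vartheta=\gamma^{-(1-1/a)}\Big\{\tfrac12B\big(\tfrac12b-b\gamma,\ 1+\vartheta b\gamma\big)\Big\}^{1/b}.$$

For example, let $a=3$ and let the response have Student's $t$ distribution with three degrees of freedom. Then $q(v)\sim\{4/(3\pi v)\}^{1/3}$, $\kappa_1^3=6$ and $\kappa_{1/2}^3=9\pi/4$. The critical dimension, attained without knowledge of the response distribution, is given by
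$$\log p\sim\frac{\pi\,n\,d_n^3}{64\,(A^3-1)}.$$
By Theorem 3.3, feature-by-feature guarantees cannot pass $\log p\sim nd_n^3/\{24(A^3-1)\}$. The method at (2.7) thus raises the dimension that can be handled to the power $3\pi/8\approx1.18$.

## 5 Technical arguments

Throughout, $\epsilon_n=L/n$. Except in section 5.5 we assume that $EY_1=0$ and $\sigma_Y=1$, and write $Y$ for $Y_1$. No generality is lost, since multiplying the response and $(t,\alpha,\beta)$ by a positive constant multiplies $\Lambda$ and $\widehat\theta_j$ by that constant.

### 5.1 Preliminary results

For $\tau\ge1$ and real $c$,
$$\begin{aligned}
D(Z,\tau\epsilon)&\le\tau^{1/2}D(Z,\epsilon), & D(Z+c,\epsilon)&\le D(Z,\epsilon)+|c|(2\epsilon)^{1/2},\\
R(Z+c,u)&\le R(Z,u)+|c|u^{1/2},\qquad & R(Z,u)&\le(1-e^{-2\epsilon/u})^{-1/2}D(Z,\epsilon).
\end{aligned}\tag{5.1}$$
The first bound follows on replacing $M$ by $M/\tau$ and using convexity of $\ell$. The next two follow from the Cauchy–Schwarz inequality, and the last on taking $M=(1-e^{-2\epsilon/u})I(\mathcal E)$. The last bound gives $R_n\le\{1+o(1)\}D_n$.

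**Lemma 5.1.** *The function $H$ is nonnegative and nondecreasing on $[0,\infty)$. For all $s,z\ge0$,*
$$t\Big[\{g(z)^2+sz^2/t^2\}^{1/2}-1-\log g(z)\Big]\le H(z)+\beta(s-1)+\alpha\{\varphi(s)-1\},\tag{5.2}$$
$$H(z)\ge\tfrac14\min(z^2/t,\,z).\tag{5.3}$$
*Moreover, $\Lambda$ is finite and convex in $(t,\alpha,\beta)$, and $\inf\Lambda=D(Z^*,\epsilon)$.*

*Proof.* For $g\ge1$, $x\ge0$ and $0\le M<1$, the Cauchy–Schwarz inequality and the bound $y-1\ge\log y$ give
$$(g^2+x)^{1/2}-1-\log g\ \ge\ (xM)^{1/2}+g(1-M)^{1/2}-1-\log g\ \ge\ (xM)^{1/2}-\ell(M).$$
Since $g_0(x)^4=g_0(x)^2+x$, both outer expressions equal $\Gamma(x)$ when $g=g_0(x)$ and $M=1-g_0(x)^{-2}$. Hence $\Gamma(x)=\max_M\{(xM)^{1/2}-\ell(M)\}$, and
$$H(z)=\sup_{s\ge0,\ 0\le M<1}\Big[z(sM)^{1/2}-t\ell(M)-\beta(s-1)-\alpha\{\varphi(s)-1\}\Big].\tag{5.4}$$
This shows that $H$ is nondecreasing and that $\Lambda$ is convex. Since $zs^{1/2}\le\frac14z^2+s$ and $\varphi$ is superlinear, $\Lambda$ is finite. Taking $s=1$ and $M=\frac14\min(z^2/t^2,1)$, for which $\ell(M)\le M$, gives (5.3).

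Differentiation gives $\Gamma'(x)=1/\{2g_0(x)^2\}$, so $\Gamma$ is strictly concave. The maximum in (2.6) is attained, by semicontinuity and superlinearity of $\varphi$. As a function of $s$, the left side of (5.2) is concave, and at $s=s(z)$ it has the same value and derivative as $t\Gamma(sz^2/t^2)$. Subtract $\beta(s-1)+\alpha\{\varphi(s)-1\}$ from both functions. The resulting concave functions have the same one-sided derivatives at $s(z)$. The second is maximised there, so the first is too. This proves (5.2).

By (5.4), any pair $(S,M)$ allowed in (2.4) satisfies $E\{Z^*(SM)^{1/2}\}\le\Lambda$. Thus $D(Z^*,\epsilon)\le\inf\Lambda$.

For the converse, let $\mathcal V(e,x,y)$ be the supremum of $E\{Z^*(SM)^{1/2}\}$ over functions $S\ge0$ and $0\le M<1$ of $Z^*$ with $E\ell(M)\le e$, $ES=x$ and $E\varphi(S)\le y$. The function $\mathcal V$ is concave, and nondecreasing in $e$ and $y$. It is finite near $(\epsilon,1,1)$, since there $S\equiv x$ is feasible by (2.2), and $\mathcal V\le x^{1/2}\|Z^*\|_2$. It therefore has a supergradient $(t,\beta,\alpha)$ at that point, with $t,\alpha\ge0$. Consequently
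$$E\Big[Z^*(SM)^{1/2}-t\ell(M)-\beta(S-1)-\alpha\{\varphi(S)-1\}\Big]\le D(Z^*,\epsilon)-t\epsilon$$
whenever $(S,M)$ is a function of $Z^*$ taking finitely many values in $\{\varphi<\infty\}\times[0,1)$.

The integrand is continuous in $(S,M)$ on that set. Let $(S,M)$ maximise it over the first $i$ points of a countable dense subset, and let $i\to\infty$. Monotone convergence gives $t\epsilon+EH(Z^*)\le D(Z^*,\epsilon)$, with $H$ defined by (5.4) and $s$ restricted to $\{\varphi<\infty\}$. Adding $\eta>0$ to both $t$ and $\alpha$ makes them positive, and increases the left side by at most $\eta(\epsilon+1)$. $\square$

**Lemma 5.2.** *Let $(W_{i1},\ldots,W_{ip},Z_i)$, $1\le i\le m$, be independent and identically distributed, with $p\le e^L$. Suppose that $|Z_1|$ is stochastically no larger than $Z^*$, and that $W_{1j}^2\le\chi S_j$, where $\chi\ge1$ is constant and each $S_j$ is admissible. Take $\epsilon=L/m$ in (2.6). Then for all $t,\alpha,\eta>0$ and real $\beta$,*
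$$P\Big\{\max_j|\widehat\theta_j-E(W_{1j}Z_1)|>(\chi+2\eta)\Lambda\Big\}\le2e^{-\eta L}+\frac2{\eta^2L}.$$

*Proof.* Put $g_i=g(|Z_i|)$, $x_{ij}=W_{ij}Z_i/t$ and
$$Q_j=E\{(g_1^2+x_{1j}^2)^{1/2}-1-\log g_1\}.$$
By (5.2) and the monotonicity of $H$,
$$t\,E\{(g_1^2+S_jZ_1^2/t^2)^{1/2}-1-\log g_1\}\le EH(Z^*)=\Lambda-t\epsilon.\tag{5.5}$$
For $g\ge1$ the function $f(x)=(g^2+x)^{1/2}-1-\log g$ is increasing and concave, with $f(0)\ge\frac12(\log g)^2\ge0$. In particular $f(\chi x)\le\chi f(x)$. Thus (5.5) implies
$$tQ_j\le\chi(\Lambda-t\epsilon),\qquad E\{(\log g_1)^2\}\le2\Lambda/t,\qquad t\epsilon\le\Lambda.\tag{5.6}$$

We have $g\exp\{\pm\operatorname{arsinh}(x/g)\}=(g^2+x^2)^{1/2}\pm x$. Therefore
$$\begin{aligned}
E\exp\{\pm\operatorname{arsinh}(x_{1j}/g_1)+\log g_1\}&=1+Q_j+E\log g_1\pm Ex_{1j}\\
&\le\exp(Q_j+E\log g_1\pm Ex_{1j}).
\end{aligned}$$
Apply Markov's inequality, at level $e^{-(1+\eta)L}$, to the product over $i$, for each $j$ and each sign. With probability at least $1-2e^{-\eta L}$ we obtain, for all $j$,
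$$|\widehat\theta_j-E(W_{1j}Z_1)|\le tQ_j+(1+\eta)t\epsilon+t\Big(E\log g_1-\frac1m\sum_{i=1}^m\log g_i\Big).$$
By (5.6), the first two terms sum to at most $(\chi+\eta)\Lambda$. The last term does not depend on $j$, so it needs to be bounded only once. By Chebyshev's inequality and (5.6), it exceeds $\eta\Lambda$ with probability at most $2t/(m\eta^2\Lambda)\le2/(\eta^2L)$. $\square$

### 5.2 Proof of Theorem 3.1

*Step 1: the features.* By (3.3), $N=o(n)$ and the block size diverges. Uniform integrability implies that the weak law of large numbers holds for $\tilde X_j$ and $\tilde X_j^2$, uniformly in $j$ and $n$. Fix $\eta>0$. The probability that a given block has standardised mean outside $[-\eta,\eta]$, or standardised variance outside $[1-\eta,1+\eta]$, is therefore at most some $\pi_n\to0$.

A median can lie outside its interval only if at least half of the blocks are of this kind. The probability that this happens for some $j$ is at most $p\,(4\pi_n)^{\lceil L\rceil/2}$, which tends to 0.

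Hence, with probability tending to 1, $W_{1j}=a_j(\tilde X_j+b_j)$ for all $j$, where $a_j$ and $b_j$ depend only on the first pilot sample and $\max_j(|a_j-1|+|b_j|)=o_p(1)$. The variable $S_j=(\tilde X_j^2+|b_j|)/(1+|b_j|)$ is a convex combination of $\tilde X_j^2$ and 1, so it is admissible conditionally on the pilot samples. Since $(x+b)^2\le(1+|b|)(x^2+|b|)$,
$$W_{1j}^2\le\chi S_j,\qquad\chi=\max\{1,\max_ja_j^2(1+|b_j|)^2\}=1+o_p(1).\tag{5.7}$$
Write $E'$ and $P'$ for expectation and probability given the pilot samples.

*Step 2: known $F_n$.* Here $E'(W_{1j}Z_1)=a_j\rho_j$, and (5.1) gives $\Lambda\le\{1+o(1)\}D_n$. Lemma 5.2, applied conditionally, yields (3.4). In the remaining steps $F_n$ is unknown.

*Step 3: the pilot mean.* Apply Lemma 5.1 with $Z^*=|Y|$ and $\epsilon=\epsilon_n$, and choose an auxiliary triple for which $\Lambda\le2D_n$. Let $t_0$ be its first component. By (5.3),
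$$t_0\le2D_n/\epsilon_n,\qquad E\{Y^2I(|Y|\le t_0)\}\le8t_0D_n,\qquad E\{|Y|I(|Y|>t_0)\}\le8D_n.$$
Split $Y$ into these two parts and centre each. Since $N\epsilon_n\ge1$ for large $n$,
$$E|\bar Y_0|\le4D_n(N\epsilon_n)^{-1/2}+16D_n\le20D_n.\tag{5.8}$$

*Step 4: the working distribution.* Condition on the first pilot sample. Put $Y'=Y-\bar Y_0$, and let $q_0$ be the nonincreasing function for which $q_0(V)$ has the law of $|Y'|$. On an enlarged probability space we can write $y_i=q_0(V_{(i)})$, where $V_{(1)}\le\cdots\le V_{(N)}$ are uniform order statistics.

These have the joint law of $G_i/G_{N+1}$, where the $G_i$ are partial sums of independent standard exponential variables. Doob's inequality for the reverse martingale $G_i/i$ gives $P(\sup_{i\ge k}|G_i/i-1|>x)\le1/(kx^2)$. Hence, with $\zeta=k^{-1/3}$ and with probability tending to 1,
$$(1-\zeta)\,i/N\le V_{(i)}\le(1+\zeta)\,i/N\quad\text{for }k\le i\le N.\tag{5.9}$$
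We draw three conclusions on this event.

First, if $i(v)>k$ then $V_{(i(v))}\le v$. Thus $y_{i(v)}\ge\min\{q_0(v),y_k\}$ for every $v$, and $|Z_1|$ is conditionally stochastically no larger than $Z^*$.

Second, $(1+k^{-1})\,i(v)\ge i(v)+1>Nv/(1+\zeta)$. So $y_{i(v)}\le q_0(v/\tau)$, where $\tau=(1+\zeta)(1+k^{-1})/(1-\zeta)\to1$. Take functions $S$ and $M$ on $(0,1)$ satisfying the constraints in (2.4). Define $(S_1,M_1)(v)$ to be $(S,M)(\tau v)$ for $v<1/\tau$, and $(1,0)$ otherwise. This pair also satisfies the constraints, and
$$\int_0^1y_{i(v)}\,(SM)^{1/2}\,dv\le\tau\int_0^1q_0\,(S_1M_1)^{1/2}\,dv.$$
Therefore $D(Z^*,L/m)\le\tau D(Y',L/m)$. By (5.1) and (5.8), it follows that $\Lambda\le\{1+o_p(1)\}D_n$.

Third, $P'(|Y'|>y_k)\le V_{(k)}\le2k/N\le L^{3/4}/n$ for large $n$. By (5.7), (5.1) and (5.8),
$$\max_j|E'\{W_{1j}(Y'-Z_1)\}|\le\chi^{1/2}R(Y',L^{3/4}/n)\le R_n+o_p(D_n).$$

*Step 5: conclusion.* We have $E'(W_{1j}Y')=a_j(\rho_j-b_j\bar Y_0)=a_j\rho_j+o_p(D_n)$, uniformly in $j$. Apply Lemma 5.2 conditionally; if $Z^*\equiv0$, then $\widehat\theta_j=E'(W_{1j}Z_1)=0$ and the lemma is not needed. Together with Step 4 this gives
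$$\max_j|\widehat\theta_j-a_j\rho_j|\le\{1+o_p(1)\}D_n+R_n,$$
which implies (3.4).

Finally, suppose that (3.4) holds with $\eta<1$. For $j\in\mathcal J_2$ and $j'\in\mathcal J_1$,
$$|\widehat\theta_j|-|\widehat\theta_{j'}|\ge\{(1-\eta)c_2-(1+\eta)c_1\}\delta_n-2(1+\eta)\Delta_n.$$
Under (3.5) this is positive for small $\eta$ and large $n$. $\square$

### 5.3 Proof of Theorem 3.2

*Step 1: two kinds of feature.* Put $e_+=1$ in case (i) and $e_+=0$ in case (ii). Fix a small $\eta\in(0,1)$, and let $c_1'=(1-\eta)c_1$.

Choose functions $S_0$ and $M_0$ of $Y$ that satisfy the constraints in (2.4), with $\epsilon=\epsilon_n$, and give a value of at least $(1-\eta)D_n$. Put $S=(1-\eta)S_0+\eta$ and $M=cM_0$, where $0\le c\le1-\eta$. As $c$ varies, $d=E\{|Y|(SM)^{1/2}\}$ takes every value in $[0,(1-\eta)^2D_n]$. If $\eta$ is small enough, then for large $n$ we can therefore choose $c$ so that
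$$(1+e_+)\,d=(1+\eta)(c_2-c_1')\,\delta_n.$$
Also
$$M\le1-\eta,\qquad E\ell(M)\le(1-\eta)\epsilon_n.\tag{5.10}$$
Put $\pi_0=(c_1'\delta_n+d)/(E|Y|+d)$, which tends to 0 by (3.6). Put $h(y)=\operatorname{sgn}(y)M(y)^{1/2}$, with $\operatorname{sgn}(0)=1$.

A feature $X$ with *label* $e\in\{-1,e_+\}$ is generated as follows. Given $Y$, draw a sign $\xi=\pm1$ with mean $e\,h(Y)$. Then use an independent coin to set $X=\operatorname{sgn}(Y)$ with probability $\pi_0$, and $X=S^{1/2}\xi$ otherwise. We have
$$EX^2=1,\qquad|EX|\le\pi_0+(2\epsilon_n)^{1/2}\to0,\qquad E(XY)=\pi_0E|Y|+(1-\pi_0)\,e\,d.$$
The last quantity equals $c_1'\delta_n$ when $e=-1$, and for large $n$ is at least $c_2\delta_n$ when $e=e_+$. The variance of $X$ is at most 1 and tends to 1. So, for large $n$, label $-1$ places a feature in $\mathcal J_1$ and label $e_+$ places it in $\mathcal J_2$.

To verify (3.2), note that $X^2=(1-\eta)S'+\eta$, where $S'$ equals $S_0$ or 1 according to the coin, and is admissible. Since $X^2\ge\eta$ and $EX\to0$, the standardised feature satisfies $\tilde X^2\le\tau_nX^2$ for constants $\tau_n\to1$. Now
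$$\tau_nX^2=\tau_n(1-\eta)S'+\{1-\tau_n(1-\eta)\}s_n,$$
where $s_n\to1$ is nonrandom. For large $n$ this is a convex combination, and $\varphi(s_n)<1$. Convexity and monotonicity of $\varphi$ give $E\varphi(\tilde X^2)\le1$.

*Step 2: likelihoods.* Given labels $e_1,\ldots,e_p$, generate the features independently, conditionally on the response. Reveal to the statistician all responses, coins and signs $\xi_{ij}$. The data are a function of these that does not involve the labels, and the coins carry no information about the labels. Put
$$K=\sum_{i=1}^n\ell\{M(Y_i)\},\qquad T_j=\sum_{i=1}^n\xi_{ij}\operatorname{artanh}h(Y_i).$$
Given the responses, the likelihood of the $j$th column of signs under label $e=\pm1$, relative to fair signs, is
$$\prod_{i=1}^n\{1+e\,h(Y_i)\xi_{ij}\}=\exp(-K+eT_j).\tag{5.11}$$

By (5.10), $EK\le(1-\eta)L$ and $\operatorname{var}K\le\ell(1-\eta)L$. The event $\mathcal A=\{K\le(1-\frac12\eta)L\}$ therefore has probability tending to 1. Also $|\operatorname{artanh}h|\le|h|/(1-h^2)\le|h|/\eta$. So on $\mathcal A$, under fair signs, $T_j$ has conditional mean zero and conditional variance at most $2K/\eta^2\le2L/\eta^2$. Writing $P_0$ for probability under fair signs, we obtain
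$$P_0(|T_j|>L^{2/3}\mid Y_1,\ldots,Y_n)\le2\eta^{-2}L^{-1/3}\quad\text{on }\mathcal A.\tag{5.12}$$
It suffices to show that the probability of success tends to 0 when the labels are drawn from some prior distribution, since some fixed label vector then does at least as badly.

*Step 3: part (i).* Let the labels be independent and uniform on $\{-1,1\}$. Call $j$ *ambiguous* if $|T_j|\le L^{2/3}$. Given responses in $\mathcal A$, the indices are ambiguous independently. By (5.11) and (5.12), for large $n$ each is ambiguous with probability
$$e^{-K}E_0\{\cosh(T_j)\,I(|T_j|\le L^{2/3})\mid Y_1,\ldots,Y_n\}\ge\tfrac12e^{-(1-\eta/2)L}.$$
Since $p\ge e^L$, with probability tending to 1 there are at least $\frac14e^{\eta L/2}$ ambiguous indices.

Now condition on all revealed variables and on any randomisation. The ranking is then fixed, and the labels are independent. By (5.11), the label of an ambiguous index takes each value with probability at least $\frac12\exp(-2L^{2/3})$.

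Arrange the ambiguous indices in disjoint pairs. In each pair, independently, the index ranked earlier has label $-1$ and the other has label $+1$ with probability at least $\frac14\exp(-4L^{2/3})$. Any such pair causes failure. The probability of success is therefore at most
$$o(1)+\exp\Big\{-\big\lfloor\tfrac18e^{\eta L/2}\big\rfloor\cdot\tfrac14\exp(-4L^{2/3})\Big\}\to0.$$

*Step 4: part (ii).* Choose $J$ uniformly from $1,\ldots,p$. Give it label 0, and give all other indices label $-1$. Let $P_*$ denote the law under which every label is $-1$. By (5.11), the law given $J=j$ has density $\exp(K+T_j)$ with respect to $P_*$. By (5.12), $K+T_J\le(1-\frac13\eta)L$ with probability tending to 1. If $\widehat\jmath_1$ is the index ranked first, then
$$P(\widehat\jmath_1=J)\le o(1)+p^{-1}e^{(1-\eta/3)L}\sum_{j=1}^pP_*(\widehat\jmath_1=j)\le o(1)+e^{-\eta L/3}.\qquad\square$$

### 5.4 Proof of Theorem 3.3

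Step 1 of section 5.3 uses only that $\ell$ is convex, vanishes at 0 and satisfies $\ell(x)\ge x/2$. The function $\ell^\circ$ has these properties. We can therefore repeat that step with $e_+=1$, $\ell^\circ$ and $D_n^\circ$. This gives one distribution in each hypothesis, with $M\le1-\eta$, $EM\le2\epsilon_n$ and
$$a_0\equiv E\{(1-M)^{1/2}\}\ge1-(1-\eta)\epsilon_n.$$

By (5.11), the two error probabilities of any test sum to at least $E_0\exp(-K-|T_j|)$. Since $e^{-K}=\prod_i\{1-M(Y_i)\}^{1/2}$, this equals $a_0^n\,E^\dagger\exp(-|T_j|)$. Under $E^\dagger$ the signs are fair, and the responses are independent with density $(1-M)^{1/2}/a_0$ relative to $F_n$.

Now $E^\dagger T_j^2\le nEM/(\eta^2a_0)=O(L)$. By Jensen's inequality, the sum of the error probabilities is at least
$$a_0^n\exp\{-O(L^{1/2})\}\ge\exp[-\{1-\eta+o(1)\}L].$$
The theorem follows, with $\eta/2$ in place of $\eta$. $\square$

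### 5.5 Proof of Theorem 3.4

Adding a constant to $\Psi$ changes neither $\omega_j$ nor $\widehat\omega_j$, so we may assume that $\sup\Psi=-\inf\Psi=w/2$.

(i) Choose $C$ with $\limsup(\log p)/(n\delta_n^2)<C<C^*$. Let $U_{ij}=\Psi(X_{ij})$, with variance $\tau_j^2\ge v_0$, and let $\tilde Z_i$ be the standardised form of $\Psi(Y_i)$. The products $U_{ij}\tilde Z_i$ are uniformly bounded, with mean $\tau_j\omega_j$ and variance at most $w^2/4$. Since $\delta_n\to0$, Bernstein's inequality gives, uniformly in $j$,
$$P\Big\{\Big|\frac1n\sum_iU_{ij}\tilde Z_i-\tau_j\omega_j\Big|>w(C/2)^{1/2}\delta_n\Big\}\le2\exp[-\{C+o(1)\}n\delta_n^2].$$
The sum of these probabilities over $j$ tends to 0.

The centring term in the sample covariance is at most $\frac12w\,|n^{-1}\sum_i\tilde Z_i|=o_p(\delta_n)$ in absolute value, for all $j$ at once. As $\log p=o(n)$, Hoeffding's inequality shows that the ratios of sample to population variances tend to 1 in probability, uniformly in $j$. Hence
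$$\widehat\omega_j=\{1+o_p(1)\}(\omega_j+r_j)\ \text{ uniformly in }j,\qquad \max_j|r_j|\le\big[w\{C/(2v_0)\}^{1/2}+o_p(1)\big]\delta_n.$$
The inequality $C<C^*$ is equivalent to $w\{C/(2v_0)\}^{1/2}<\frac12(c_2-c_1)$, and (i) follows.

(ii) Choose $C$ with $C^*<C<\liminf(\log p)/(n\delta_n^2)$. Next choose $A$ with $1<A^2<w^2/(4v_0)$ and $8A^2C>(c_2-c_1)^2$. Take $L=Cn\delta_n^2$, and $a=\infty$ in (2.3). Let $Y$ take each of the values $\pm A$ with probability $1/(2A^2)$, and otherwise be 0.

Then $Y^2$ is admissible and $\varsigma^2=A^2$. Theorem 4.1 gives $D_n\sim A(2C)^{1/2}\delta_n$, so Theorem 3.2(i) applies. The features constructed in its proof satisfy $|X|\le A$ and $\operatorname{var}X\to1$.

Multiply the features and the response by a fixed constant $c$ with $v_0^{1/2}<c<w/(2A)$. For large $n$ the resulting variables have variances at least $v_0$. They take values in $(-w/2,w/2)$, which lies in the range of $\Psi$ by continuity. Applying a measurable right inverse of $\Psi$ produces the required distributions. $\square$

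### 5.6 Proof of Theorem 4.1

The Cauchy–Schwarz inequality gives $D_n\le\varsigma(2\epsilon_n)^{1/2}$ and $R_n\le\varsigma L^{-1/8}\epsilon_n^{1/2}$.

Conversely, fix an admissible $S$, a large $K$ and $\eta\in(0,1)$. Put $Q=SY^2I(SY^2\le K)$, and suppose that $EQ>0$. Let $M=2(1-\eta)\epsilon_nQ/EQ$. Since $\ell(x)\sim x/2$ as $x\to0$, this choice satisfies the constraints in (2.4) for large $n$. It gives $D_n\ge\{2(1-\eta)\epsilon_nEQ\}^{1/2}$. Finally, $(1-\eta)EQ$ can be made arbitrarily close to $\varsigma^2$. $\square$

### 5.7 Proof of Theorem 4.2

Define $\ell_\vartheta$ by $\ell_\vartheta(0)=0$ and $\ell_\vartheta'(x)=\frac12(1-x)^{-\vartheta}$. Then $\ell_1=\ell$ and $\ell_{1/2}=\ell^\circ$, and we treat the two cases together. Put $r=a/(a-1)$ and $r'=2a/(a-2)$. The assumptions imply $r<2<b<r'$ and $b/r-1=b\gamma$. Write $\epsilon$ for $\epsilon_n$.

We use two standard facts about regular variation (Bingham, Goldie and Teugels, 1987, section 1.5). By Karamata's theorem, as $x\to0$,
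$$\int_0^xq^r\sim\frac{x\,q(x)^r}{1-r/b},\qquad\int_x^1q^{r'}\sim\frac{x\,q(x)^{r'}}{r'/b-1}.\tag{5.13}$$
By Potter's bound, for each $\eta>0$ we have $q(x)/q(y)\le2(x/y)^{-1/b-\eta}$ whenever $0<x\le y$ and $y$ is sufficiently small.

*Step 1: a limiting problem.* We claim that
$$\max\Big\{\int_0^\infty u^{-r/b}M(u)^{r/2}\,du:\ \int_0^\infty\ell_\vartheta\{M(u)\}\,du\le1\Big\}=\kappa_\vartheta^r.\tag{5.14}$$
Put $\nu=b/r-b/2=1-b(\frac12-\gamma)$, which lies in $(0,1)$. Put $c=2/B(1-\nu,1+\vartheta b\gamma)$. Let $M_*$ be the inverse of the decreasing bijection
$$u(x)=c\,(1-x)^{\vartheta b/r}x^{-\nu}$$
from $(0,1)$ to $(0,\infty)$. Since $\nu r/b=1-r/2$,
$$u(x)^{-r/b}x^{r/2-1}=2c^{-r/b}\ell_\vartheta'(x).\tag{5.15}$$
Thus, for each $u$, $M_*(u)$ maximises the concave function $x\mapsto u^{-r/b}x^{r/2}-rc^{-r/b}\ell_\vartheta(x)$. By Fubini's theorem,
$$\int_0^\infty\ell_\vartheta(M_*)\,du=\int_0^1u(x)\,\ell_\vartheta'(x)\,dx=\tfrac12c\,B(1-\nu,1+\vartheta b\gamma)=1.$$
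Hence $M_*$ attains the maximum in (5.14). By Fubini's theorem again, (5.15) and the identity $1-r/b=r\gamma$, the maximum equals
$$\int_0^1\frac r2\,x^{r/2-1}\,\frac{u(x)^{1-r/b}}{r\gamma}\,dx=\gamma^{-1}c^{-r/b}=\kappa_\vartheta^r.$$

*Step 2: upper bound.* Represent $|Y|$ as $q(v)$ on $(0,1)$. Let $S$ be admissible and $\int\ell_\vartheta(M)\le\epsilon$, so that $\int M\le2\epsilon$. Fix $K>1$. Hölder's inequality with exponents $(a,r',2)$, and (5.13), give
$$\int_{K\epsilon}^1q\,(SM)^{1/2}\le A(2\epsilon)^{1/2}\Big(\int_{K\epsilon}^1q^{r'}\Big)^{1/r'}\le\{C_0K^{\gamma-1/2}+o(1)\}\,\epsilon^{1/r}q(\epsilon),\tag{5.16}$$
where $C_0$ does not depend on $K$.

Next, $\int_0^{K\epsilon}S\le A^2(K\epsilon)^{1-2/a}\to0$. Jensen's inequality then gives $\int_{K\epsilon}^1S^{a/2}\ge1-o(1)$, and so $\int_0^{K\epsilon}S^{a/2}\le A^a-1+o(1)$. By (5.13) and Scheffé's lemma, $\{q(\epsilon u)/q(\epsilon)\}^r\to u^{-r/b}$ in $L^1(0,K)$. Hölder's inequality and (5.14) now yield
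$$\begin{aligned}
\int_0^{K\epsilon}q\,(SM)^{1/2}&\le\Big(\int_0^{K\epsilon}S^{a/2}\Big)^{1/a}\Big(\int_0^{K\epsilon}q^rM^{r/2}\Big)^{1/r}\\
&\le\{(A^a-1)^{1/a}\kappa_\vartheta+o(1)\}\,\epsilon^{1/r}q(\epsilon).
\end{aligned}\tag{5.17}$$
All remainders are uniform in $S$ and $M$. Add (5.16) and (5.17), let $n\to\infty$, and then let $K\to\infty$. Since $\gamma<\frac12$, this gives the required upper bounds for $D_n$ and $D_n^\circ$.

*Step 3: lower bound.* Fix $K>1$ and a small $\eta>0$. Take $M(v)=M_*(v/\epsilon)I(v<K\epsilon)$. On $(0,K\epsilon)$ let $S^{a/2}$ be proportional to $q^rM^{r/2}$, with integral $A^a-1-\eta$. On $(K\epsilon,1)$ let $S$ be the constant that makes $\int_0^1S=1$. This constant tends to 1, so $S$ is admissible for large $n$.

The first inequality in (5.17) is now an equality. After division by $\epsilon^{1/r}q(\epsilon)$, its value converges to
$$(A^a-1-\eta)^{1/a}\Big(\int_0^Ku^{-r/b}M_*^{r/2}\,du\Big)^{1/r}.$$
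Letting $K\to\infty$ and $\eta\to0$ gives the matching lower bounds. The inequality $\kappa_{1/2}>\kappa_1$ holds because the beta function is strictly decreasing in its second argument.

*Step 4: the term $R_n$.* Put $u=L^{-1/4}\epsilon$. Hölder's inequality, (5.13) and Potter's bound with $\eta=\gamma/2$ give
$$R_n\le A\Big(\int_0^uq^r\Big)^{1/r}=O\{u^{1/r}q(u)\}=O\{L^{-\gamma/8}\epsilon^{1/r}q(\epsilon)\}=o(D_n).\qquad\square$$
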